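# Identifying Dataset Shift of Unknown Type in Multinomial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factorizable joint shift (FJS), and all the more general dataset shift, cannot be identified from a fixed source distribution and unlabelled target data. We show that this changes if the source posterior class probabilities are drawn from a prior and the shift is independent of the draw. No invariance, factorization, sparsity or smoothness of the shift is assumed. The whole target distribution is then identifiable whenever the source posterior probabilities are almost surely linearly independent over every reproducing kernel Hilbert space. For arbitrary priors, this condition is also necessary in the binary case, and it is necessary for identification by sample averages for any number of classes. For random series priors, we obtain a complete criterion and an explicit correction formula. Matérn logits of smoothness $\alpha$ in $D$ dimensions make general dataset shift identifiable if and only if $\alpha\le D/2$. Above this threshold, not even FJS is identifiable. The minimax error for the target prior class probabilities from $n$ unlabelled observations is of order $n^{-(1/2-\alpha/D)}$ below the threshold and $1/\log n$ at the threshold, for FJS and for general shift alike.

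## 1. Introduction

A classifier can be adapted to an unlabelled test dataset only if something connects the source (training) distribution with the target (test) distribution; see Ben-David et al. [1]. The customary connection is an assumption on the *type* of dataset shift. Examples are covariate shift, prior probability shift [2,3], generalised label shift [4], sparse joint shift [5] and exponential tilts [6]. Each of them restricts the way in which the target distribution may differ from the source distribution, and the type has to be chosen in advance.

He et al. [7] proposed factorizable joint shift (FJS), which covers both covariate shift and prior probability shift, and motivated it by an independence of biases. Tasche [8] showed that FJS is a structural property rather than a form of independence, and that it is not identifiable without target labels or further assumptions. See Tasche [9] for general label spaces. The question behind this work is whether the target distribution can be found without choosing a type of shift.

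In this paper, we drop the factorization and take the independence literally. The source posterior class probabilities are random, and the importance weights are arbitrary functions of features and label which do not depend on the draw. The target feature density is a weighted sum of the source posterior probabilities. If these are sufficiently irregular, their fluctuations can be traced in the sum, and this reveals the weights. We determine how much irregularity is needed. The obstruction turns out to be a familiar regularity assumption, namely membership of a reproducing kernel Hilbert space (RKHS).

The resulting estimator can be very simple. Suppose that the source log-odds of class $i$ have the expansion $\sum_k\beta_{ik}e_k$ in a trigonometric or Walsh basis, with random signs and $\sum_k|\beta_{ik}|=\infty$. Then, under every independent shift with square-integrable weights,

$$
Q[A_i]\ =\ \lim_{K\to\infty}E_Q\left[P[A_i\,|\,\mathcal H]+\frac{\sum_{k\le K}\operatorname{sign}(\beta_{ik})\,e_k(X)}{\sum_{k\le K}|\beta_{ik}|}\right]\quad\text{in probability}. \tag{1}
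$$

The first summand gives the usual estimate under covariate shift. The second removes its bias, whatever the type of shift.

Our assumption is a version of the principle of independent mechanisms (Janzing and Schölkopf [10], Schölkopf et al. [11]). A related independence identifies a scalar effect in linear models with many invalid instruments (Kolesár et al. [12]). The closest mathematical precedent known to us is due to Datta and Stein [13]. They showed that a regression slope between Gaussian random fields can be estimated if the regressor is less than $D/2$ degrees smoother than the confounder, and that this is sharp, up to the boundary point, for common covariance families. They allow some correlation between the two fields. Here, the unknown consists of $d$ functions with no smoothness and no distributional model, the prior in the main theorem is arbitrary, and the boundary case is settled. Steinwart [14] determined for many Gaussian processes whether their paths lie in some RKHS, and found the threshold $D/2$ for Matérn processes. Our results show that this property of paths governs the identifiability of dataset shift.

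The sections below contribute the following:

- Section 2 "Setting and notation" defines independent shift and identifiability.
- Section 3 "General dataset shift" gives the criterion for arbitrary priors (Theorem 1), derives consistent estimation from finite samples (Corollary 1) and completes the picture for two classes (Theorem 2).
- Section 4 "An explicit correction formula" proves (1), characterises identifiability for random series priors with any number of classes (Theorem 3) and finds the minimax rate (Theorem 4).
- Section 5 "Factorizable joint shift and sample selection bias" relates the results to those of [8].
- Section 6 "Conclusions" lists limitations and open questions.

## 2. Setting and Notation

We work with the population-level description of [8], supplemented by a prior for the source distribution.

**Assumption 1.** $(\mathcal X,\mathcal B,\lambda)$ is a probability space with countably generated $\mathcal B$, and $d\ge2$. On $\Omega=\mathcal X\times\{1,\dots,d\}$, the feature variable $X$ is the first coordinate, $\mathcal H=\sigma(X)$, and $A_i=\mathcal X\times\{i\}$. Furthermore:

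- (i) $(\Theta,\mathcal T,\Pi)$ is a probability space and $\eta:\Theta\times\mathcal X\to(0,1)^d$ is measurable, with $\sum_i\eta_i=1$.
- (ii) Up to null sets, $\mathcal T$ is generated by the map $\theta\mapsto\eta(\theta,\cdot)\in L^2(\lambda;\mathbb R^d)$.
- (iii) Under the *source distribution* $P=P_\theta$, the law of $X$ is $\lambda$ and $P[A_i\,|\,\mathcal H]=\eta_i(\theta,X)$.

By (ii), knowing $\theta$ is the same as knowing the source distribution. We mostly omit the argument $\theta$. Functions on $\mathcal X$ which agree $\lambda$-almost everywhere are identified. We write $\mathcal L=L^2(\lambda;\mathbb R^d)$ and $\eta\cdot w=\sum_i\eta_iw_i$. Norms without subscript are Hilbert space norms or, for operators, operator norms.

**Definition 1.** A *shift* is an element $w\ne0$ of $\mathcal L$ with non-negative components. The set of all shifts is $\mathcal W$. The *target distribution* $Q=Q_{\theta,w}$ is given by

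$$
\frac{dQ}{dP}=\frac1c\sum_{i=1}^d w_i(X)\,\mathbf 1_{A_i},\qquad c=\int\eta\cdot w\,d\lambda. \tag{2}
$$

With $\overline w=\sum_iw_i$ and $L>1$, we let $\mathcal W_L=\{w\in\mathcal W:\|\overline w\|\le L\int\overline w\,d\lambda\}$.

Equation (2) is the normal form of Theorem 1 of [8]. Apart from square integrability, it does not restrict an absolutely continuous target distribution. Covariate shift means $w_1=\dots=w_d$, prior probability shift means that all $w_i$ are constant, and FJS means $w_i=b_i\,g$ with constants $b_i$.

Unlabelled target data reveal only the feature density

$$
h=\frac{dQ}{dP}\Big|\mathcal H=\frac{\eta\cdot w}{c},
$$

whereas $Q$ is described by the vector $(\eta_iw_i/c)_{i\le d}$ of its summands.

**Definition 2.** A set $\mathcal W_0\subset\mathcal W$ is *identifiable* if there is a measurable map $\mathcal D:\Theta\times L^2(\lambda)\to\mathcal L$ such that for every $w\in\mathcal W_0$,

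$$
\mathcal D(\theta,h)=(\eta_iw_i/c)_{i\le d}\qquad\text{for $\Pi$-almost all }\theta.
$$

One map has to serve all shifts. Independence is expressed by the order of the quantifiers: $w$ is arbitrary, but it is fixed before $\theta$ is drawn.

**Definition 3.** A *kernel map* is a measurable map $\Phi$ from $\mathcal X$ into a separable real Hilbert space. Its *RKHS* $\mathcal K_\Phi$ consists of the functions $\langle\Phi(\cdot),z\rangle$, with $z$ in that Hilbert space.

## 3. General Dataset Shift

Prior probability shift is identifiable when the posterior probabilities are linearly independent over the constants (Garg et al. [3]). For general shift, the constants have to be replaced by the functions of an arbitrary RKHS.

**Theorem 1.** *Under Assumption 1, consider the following statements:*

- *(i) For every RKHS $\mathcal K$, it holds $\Pi$-almost surely that*
$$
u_1,\dots,u_d\in\mathcal K\ \text{ and }\ \sum_{i=1}^du_i\eta_i=0\quad\Longrightarrow\quad u_1=\dots=u_d=0.
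$$
- *(ii) For every class $i$, every bounded measurable $\varphi$ on $\Theta\times\mathcal X$ and every $\varepsilon>0$, there is a bounded measurable $\xi$ on $\Theta\times\mathcal X$ with*
$$
E_\Pi\Big[c^2\big(E_Q[\xi(X)]-E_Q[\varphi(X)\mathbf 1_{A_i}]\big)^2\Big]\le\varepsilon\,\|w\|^2\qquad\text{for all }w\in\mathcal W. \tag{3}
$$
- *(iii) The set $\mathcal W$ of all shifts is identifiable.*

*Then (i) and (ii) are equivalent, and they imply (iii).*

For $\varphi=1$, the function $\xi$ is a pseudo-label. It is computed from the features and the source distribution, and its target mean is close to $Q[A_i]$ under every independent shift. The proof uses the duality between linear minimax estimation and least favourable covariances, an idea familiar from Pinsker [15].

**Proof.** For given $i$ and $\varphi$, let $v\in\mathcal L$ have $i$-th component $\varphi\eta_i$ and all other components $0$. Put $r_\xi=\xi\eta-v$. Then

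$$
\langle r_\xi,w\rangle=c\,\big(E_Q[\xi(X)]-E_Q[\varphi(X)\mathbf 1_{A_i}]\big).
$$

Hence the left-hand side of (3) is $\langle w,R_\xi w\rangle$, where $R_\xi=E_\Pi[r_\xi\otimes r_\xi]$ is a positive trace class operator on $\mathcal L$.

*(i) implies (ii).* Suppose that (ii) fails for some $i,\varphi,\varepsilon$. Then $\|R_\xi\|>\varepsilon$ for all bounded $\xi$. In the Banach space of compact self-adjoint operators on $\mathcal L$, consider

$$
\mathcal C=\{R_\xi+S:\ \xi\text{ bounded},\ S\ge0\text{ compact}\}.
$$

This set is convex, because $R_{t\xi+(1-t)\xi'}\le tR_\xi+(1-t)R_{\xi'}$ for $0\le t\le1$. It does not meet the open ball of radius $\varepsilon$ about $0$. The dual space consists of the self-adjoint trace class operators. By the Hahn–Banach theorem, there is such an operator $T$ with $\operatorname{tr}(TC)\ge\varepsilon$ for all $C\in\mathcal C$. Taking for $S$ large multiples of rank-one projections shows that $T\ge0$. With $B=T^{1/2}$, we obtain

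$$
E_\Pi\big[\|Br_\xi\|^2\big]=\operatorname{tr}(TR_\xi)\ge\varepsilon\qquad\text{for all bounded }\xi. \tag{4}
$$

Write $T=\sum_kt_k\,f_k\otimes f_k$ with orthonormal $f_k=(f_{k1},\dots,f_{kd})$. As $\sum_kt_k<\infty$, the array $\Phi(x)=(\sqrt{t_k}f_{kj}(x))_{k,j}$ is square summable for almost all $x$. It is therefore a kernel map. For every $z\in\mathcal L$, the components

$$
(Bz)_j=\sum_k\langle z,f_k\rangle\sqrt{t_k}\,f_{kj}
$$

belong to $\mathcal K_\Phi$.

Fix a $\theta$ for which the implication in (i) holds with $\mathcal K=\mathcal K_\Phi$. Let $z$ be orthogonal to $B(\psi\eta)$ for all $\psi\in L^2(\lambda)$. Then $\eta\cdot Bz=0$, so $Bz=0$, and $z$ is orthogonal to $Bv$. Consequently, $Bv$ lies in the closure of $\{B(\psi\eta):\psi\in L^2(\lambda)\}$.

Choose bounded functions $\psi_1=0,\psi_2,\dots$ which are dense in $L^2(\lambda)$. Let $\xi_N(\theta,\cdot)$ be the first minimiser of $\|B(\psi\eta-v)\|$ among $\psi_1,\dots,\psi_N$. Then $\xi_N$ is bounded and measurable, $\|Br_{\xi_N}\|\le\|Bv\|$, and $\|Br_{\xi_N}\|\to0$ almost surely. By dominated convergence, this contradicts (4).

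*(ii) implies (iii).* Let $(\varphi_m)$ be an orthonormal basis of $L^2(\lambda)$ consisting of bounded functions. Choose $\xi_{imn}$ according to (ii) for $i$, $\varphi_m$ and $\varepsilon=2^{-n}$, and denote the corresponding $r_\xi$ by $r_{imn}$. For fixed $w\in\mathcal W$, the sum $\sum_n\langle r_{imn},w\rangle^2$ has finite expectation. Thus, almost surely,

$$
\lim_{n\to\infty}\int\xi_{imn}\,h\,d\lambda=\int\varphi_m\,\frac{\eta_iw_i}{c}\,d\lambda\qquad\text{for all }i,m. \tag{5}
$$

Define the $i$-th component of $\mathcal D(\theta,h)$ as the function whose coefficients in the basis $(\varphi_m)$ are the limits on the left-hand side. Let it be $0$ if these limits do not exist or are not square summable. This map is measurable and satisfies Definition 2.

*(ii) implies (i).* Let $\mathcal K=\mathcal K_\Phi$. Dividing $\Phi$ by $1+\|\Phi\|$ does not affect the implication in (i), so we may assume that $\Phi$ is bounded. Then $B(z_1,\dots,z_d)=(\langle\Phi,z_j\rangle)_{j\le d}$ defines a Hilbert–Schmidt operator into $\mathcal L$.

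Splitting $u\in\mathcal L$ into positive and negative parts gives $E_\Pi[\langle r_{imn},u\rangle^2]\le2^{1-n}\|u\|^2$. Summing over the images under $B$ of an orthonormal basis yields

$$
E_\Pi\big[\|B^*r_{imn}\|^2\big]\le2^{1-n}\|B\|_{\mathrm{HS}}^2.
$$

Hence, almost surely, $B^*r_{imn}\to0$ for all $i,m$. For such a $\theta$, let $u=Bz$ satisfy $\eta\cdot u=0$. Then

$$
-\int\varphi_m\eta_iu_i\,d\lambda=\langle r_{imn},u\rangle=\langle B^*r_{imn},z\rangle\to0 .
$$

It follows that $\eta_iu_i=0$, and therefore $u_i=0$, for all $i$. $\square$

**Remark 1.** Exact independence is not needed for the map $\mathcal D$ just constructed.

- Let $w$ be random, and let the joint law of $(\theta,w)$ be absolutely continuous with respect to the product of its marginals. By Fubini's theorem, $\mathcal D$ is still correct almost surely. Finite mutual information between source and shift is therefore enough.
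- After multiplication by $c$, Equation (5) is linear in $w$. Hence, for fixed $w$, it holds almost surely for all shifts $(b_1w_1,\dots,b_dw_d)$ simultaneously. The constants $b_i$ may thus depend on $\theta$ in any way.

Theorem 1 also has consequences for finite samples. The quantities in the next result include the target prior class probabilities and the target confusion matrix of the source Bayes classifier. Given $\theta$, all observations are independent, and the expectation extends over $\theta$ and the samples.

**Corollary 1.** *Assume (i) of Theorem 1, and fix $L$, $i$ and a measurable $\varphi:\Theta\times\mathcal X\to[0,1]$. There are estimators $\widehat q_{m,n}$, based only on $m$ labelled source observations and $n$ unlabelled target observations, such that*

$$
\sup_{w\in\mathcal W_L}E\,\big|\widehat q_{m,n}-E_Q[\varphi(X)\mathbf 1_{A_i}]\big|\to0\qquad\text{as }m,n\to\infty.
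$$

**Proof.** Scale $w$ so that $\int\overline w\,d\lambda=1$. For any measurable $y\ge0$ on $\mathcal X$ and $t>0$, the Cauchy–Schwarz inequality gives

$$
\lambda[y<t]\le\frac1{4L^2}\quad\Longrightarrow\quad\int y\,\overline w\,d\lambda\ge\frac t2. \tag{6}
$$

With $y=\min_j\eta_j$, it follows that $c\ge t/2$ outside an event which does not depend on $w$ and whose probability $\pi_t$ tends to $0$ with $t$.

Take $\xi$ as in (3). Let $\xi_m$ be its conditional expectation given the first $m$ source observations. By the law of large numbers, the infinite source sample determines $\eta$. Assumption 1 (ii) and martingale convergence therefore give $E\|\xi_m-\xi\|\to0$. The target sample mean of $\xi_m$, truncated to $[0,1]$, has mean absolute error at most

$$
\pi_t+\frac{2L}{t}\big(\sqrt\varepsilon+E\|\xi_m-\xi\|\big)+\frac{\sup|\xi|}{\sqrt n}.
$$

This can be made arbitrarily small by choosing first $t$, then $\varepsilon$, and then $m$ and $n$. A diagonal choice completes the proof. $\square$

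### 3.1. The Binary Case

For two classes, no method can succeed where pseudo-labels fail, and the criterion takes a simpler form.

**Theorem 2.** *Under Assumption 1 with $d=2$, statements (i), (ii) and (iii) of Theorem 1 are equivalent to each other and to the following:*

- *(iv) For every $C\in\mathcal B$ with $\lambda[C]>0$ and every RKHS $\mathcal K$, it holds $\Pi$-almost surely that $\mathbf 1_C\,\eta_1\notin\mathcal K$.*

The proof is given in Appendix B.1. Thus general dataset shift is identifiable exactly when no kernel chosen in advance gives a well-specified model for the source posterior probability on any part of the feature space.

## 4. An Explicit Correction Formula

The pseudo-labels of Theorem 1 come from a separation argument and depend on the prior. For random series priors, they can be written down, and they require knowledge only of the basis and of the source distribution.

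**Assumption 2.** Assumption 1 holds, together with the following:

- (i) $e_1,e_2,\dots$ is a finite or infinite orthonormal sequence in $L^2(\lambda)$. For some constant $\kappa$, all $|e_k|\le\kappa$, and $\|\sum_kt_k(e_k^2-1)\|\le\kappa\|t\|$ for all finitely supported real sequences $t$.
- (ii) For $i<d$, the source logits are
$$
F_i=\log\frac{\eta_i}{\eta_d}=\sum_k\beta_{ik}e_k,\qquad\beta_{ik}=a_{ik}Z_{ik}.
$$
The $a_{ik}\ge0$ are constants with $\|a\|^2=\sum_{i,k}a_{ik}^2<\infty$. The $Z_{ik}$ are independent, and either all standard normal or all uniform on $\{-1,1\}$.

Condition (i) holds with $\kappa=1$ for Walsh functions. It holds with $\kappa=\sqrt2$ for the real trigonometric basis of the torus $\mathbb T^D$. Indeed, for the cosine and the sine with frequency $\nu$, one has $e_k^2-1=\pm\cos(4\pi\nu\cdot x)$.

For $i<d$, with $\operatorname{sign}(0)=0$, define

$$
S_{iK}=\sum_{k\le K}|\beta_{ik}|,\qquad\psi_{iK}=\frac1{S_{iK}}\sum_{k\le K}\operatorname{sign}(\beta_{ik})\,e_k,
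$$

where $K$ is large enough that $S_{iK}>0$. We write $|\beta|$ for the array of all $|\beta_{jk}|$.

**Proposition 1.** *Under Assumption 2, let $w\in\mathcal W$, $i<d$, and let $\varphi:\mathcal X\to[-1,1]$ be measurable. Then $\xi=\varphi\,(\eta_i+\psi_{iK})$ satisfies*

$$
E_\Pi\Big[c^2\big(E_Q[\xi(X)]-E_Q[\varphi(X)\mathbf 1_{A_i}]\big)^2\,\Big|\,|\beta|\Big]^{1/2}\ \le\ \frac{2\,(1+\kappa\|\beta_i\|)^2\,\|\overline w\|}{S_{iK}}. \tag{7}
$$

The point is that the numerator does not grow with $K$. In particular, (7) implies (1). The proof is a discrete integration by parts. Identity (10) below is the second moment formula for the discrete divergence; see Privault [16].

**Proof.** Discard the indices with $\beta_{ik}=0$, and write $\beta_{ik}=|\beta_k|s_k$ and $S=S_{iK}$. We condition on everything except the signs $s_k$, $k\le K$, which are then independent and uniform. All sums below extend over indices up to $K$.

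Regard $H=\eta\cdot w$ at a point $x$ as a function of $F_i(x)$, with the other logits fixed. Then $H=\eta_iw_i+(1-\eta_i)\widetilde w$, where $\widetilde w$ is a fixed convex combination of the other $w_j$, and $\eta_i$ is a translate of the logistic function. Therefore

$$
H'=\eta_i(w_i-H),\qquad|H|,\ |H'|,\ |H''|\le\overline w.
$$

With $U=\varphi H$ and $U'=\varphi H'$, this gives

$$
S\,c\,\big(E_Q[\xi(X)]-E_Q[\varphi(X)\mathbf 1_{A_i}]\big)=\sum_ks_k\langle U,e_k\rangle-S\int U'\,d\lambda. \tag{8}
$$

For a function of the signs, let $M_k$ and $\partial_k$ denote half the sum and half the difference of its values at $s_k=1$ and $s_k=-1$. Then $U=M_kU+s_k\partial_kU$. With $V_k=\langle M_kU,e_k\rangle$, the right-hand side of (8) equals

$$
\sum_ks_kV_k+\Big(\sum_k\langle\partial_kU,e_k\rangle-S\int U'\,d\lambda\Big). \tag{9}
$$

Changing $s_k$ from $-1$ to $1$ adds $2|\beta_k|e_k$ to $F_i$. By the mean value theorem,

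$$
|\partial_kU|\le\kappa|\beta_k|\,\overline w,\qquad\big|\partial_kU-|\beta_k|e_kU'\big|\le2\kappa^2\beta_k^2\,\overline w.
$$

Hence the absolute value of the bracket in (9) is at most

$$
\Big|\int U'\sum_k|\beta_k|(e_k^2-1)\,d\lambda\Big|+2\kappa^2\|\beta_i\|^2\|\overline w\|\ \le\ \big(\kappa\|\beta_i\|+2\kappa^2\|\beta_i\|^2\big)\|\overline w\|.
$$

Next, $V_k$ does not depend on $s_k$. For $k\ne l$, expand $V_k=M_lV_k+s_l\partial_lV_k$, and likewise $V_l$. This shows that

$$
E\Big[\Big(\sum_ks_kV_k\Big)^2\Big]=\sum_kE[V_k^2]+\sum_{k\ne l}E[\partial_lV_k\;\partial_kV_l]. \tag{10}
$$

Jensen's inequality gives $E[V_k^2]\le E[\langle U,e_k\rangle^2]$ and $E[(\partial_lV_k)^2]\le E[\langle\partial_lU,e_k\rangle^2]$. By $2xy\le x^2+y^2$ and Bessel's inequality, (10) is therefore at most

$$
E\|U\|^2+\sum_lE\|\partial_lU\|^2\le\big(1+\kappa^2\|\beta_i\|^2\big)\|\overline w\|^2.
$$

The root mean square of (9) is thus at most $(1+2\kappa\|\beta_i\|+2\kappa^2\|\beta_i\|^2)\|\overline w\|$, which implies (7). $\square$

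**Theorem 3.** *Under Assumption 2, statements (i), (ii) and (iii) of Theorem 1 are all equivalent to*

$$
\sum_ka_{ik}=\infty\qquad\text{for every }i<d. \tag{11}
$$

*If (11) holds, the map $\mathcal D$ can be chosen without knowledge of the $a_{ik}$. If all $d-1$ sums in (11) are finite, then not even the set of factorizable joint shifts is identifiable.*

**Proof.** Assume (11). By Kolmogorov's three-series theorem, $S_{iK}\to\infty$ almost surely for each $i<d$. Let $K_n$ be the least $K$ with $\min_iS_{iK}\ge2^n$. It is a function of $|\beta|$. With $(\varphi_m)$ as in the proof of Theorem 1, put

$$
\xi_{imn}=\varphi_m(\eta_i+\psi_{iK_n})\quad(i<d),\qquad\xi_{dmn}=\varphi_m-\sum_{i<d}\xi_{imn}.
$$

By Proposition 1, these functions satisfy (3) conditionally on $|\beta|$, with values of $\varepsilon$ which are summable in $n$. Nothing else was used in the proofs that (ii) implies (iii) and (i). Both proofs therefore apply conditionally on $|\beta|$, and Fubini's theorem yields (iii) and (i). The resulting map $\mathcal D$ does not involve the $a_{ik}$.

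If (11) fails, then (iii) fails, and so do (i) and (ii) by Theorem 1. The failure of (iii) and the assertion on FJS are proved in Appendix B.2. $\square$

**Example 1** (Matérn logits). Let $\lambda$ be the uniform distribution on $\mathbb T^D$, and order the trigonometric basis by the length of the frequencies. Periodic Matérn fields of smoothness $\alpha>0$ have

$$
a_{ik}\asymp k^{-1/2-\alpha/D}. \tag{12}
$$

General dataset shift is identifiable for $\alpha\le D/2$, while even FJS is not identifiable for $\alpha>D/2$. The common choice $\alpha=5/2$, for instance, gives identifiability as soon as there are five features. Statement (i) of Theorem 1 depends on $\lambda$ only through its null sets. Hence identifiability persists for every feature distribution with a positive density.

### 4.1. The Minimax Rate

We now take the source distribution as known and observe features $X_1,\dots,X_n$ which, given $\theta$, are drawn independently under $Q$. Let $\widehat q_i$ be the truncation to $[0,1]$ of

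$$
\frac1n\sum_{j=1}^n\big(\eta_i(X_j)+\psi_{in}(X_j)\big).
$$

The number of basis functions equals the sample size, so there is no tuning parameter.

**Theorem 4.** *Let Assumption 2 hold and let $L>1$.*

- *(i) There is a constant $C$, depending only on $d$, $\kappa$, $L$ and $\|a\|$, such that for $i<d$,*
$$
\sup_{w\in\mathcal W_L}E\big|\widehat q_i-Q[A_i]\big|\le\frac{C}{\sum_{k\le n}a_{ik}}.
$$
- *(ii) For the trigonometric basis of Example 1, assume (12) with $0<\alpha\le D/2$. Then, for $n\ge2$,*
$$
\inf_{\widehat q}\ \sup_{w\in\mathcal W_L}E\big|\widehat q-Q[A_1]\big|\ \asymp\ \begin{cases}n^{-(1/2-\alpha/D)},&\alpha<D/2,\\ 1/\log n,&\alpha=D/2,\end{cases}
$$
*where the infimum extends over all measurable functions of $\theta,X_1,\dots,X_n$. The same holds if the supremum is restricted to the factorizable joint shifts in $\mathcal W_L$.*

The proof is given in Appendix B.3. Part (i) is informative even if exact identification is impossible. For logistic regression on $D$ independent uniform $\pm1$ features with random coefficients $\pm D^{-1/2}$, it bounds the error by $C/\sqrt D$ for $n\ge D$.

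## 5. Factorizable Joint Shift and Sample Selection Bias

### 5.1. Factorizable Joint Shift

Let the true shift be $w_i=b_i\,g$. For any positive vector $b'$, the FJS with label factor $b'$ and feature factor

$$
g'=g\ \frac{b\cdot\eta}{b'\cdot\eta}
$$

produces the same target feature distribution. This is the ambiguity described by Theorem 2 of [8], and it is present for every fixed source distribution. However, $g'$ is built from $\eta$. Under condition (i) of Theorem 1, independence rules out these competing explanations. The target prior class probabilities and the constants $\varrho_i$ of the posterior correction formula in Corollary 4 of [8] are then both determined by unlabelled data. As all of $Q$ is determined, one can also read off whether the shift is covariate shift, prior probability shift, FJS or none of these.

For Matérn logits, Theorems 3 and 4 show that assuming FJS improves neither the threshold nor the rate.

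### 5.2. Sample Selection Bias

Suppose that an object with features $x$ and class $i$ is selected from the population $P$ with probability $w_i(x)$, and denote the event of selection by $S$. The distribution of the selected objects is then (2) with $c=P[S]$; see Section 6 of [8]. Under condition (i) of Theorem 1, the population distribution, the selection rate and the features of the selected objects determine all class-wise selection probabilities $w_i$.

Two qualifications are in order. Selection by a cut-off on $\eta$ itself is not independent of the source and is not covered. Moreover, the labels are observed here in the population. If they are observed only in the selected sample, the roles of $P$ and $Q$ must be exchanged, and the required independence is between the weights $1/w_i$ and the posterior probabilities of the sample.

## 6. Conclusions

An assumption on the type of dataset shift can be replaced by independence between the shift and the source posterior probabilities, provided that these admit no linear relation with coefficients in a fixed RKHS. The criterion is exact for two classes and arbitrary priors. It is also exact for any number of classes and the priors of Assumption 2, where an explicit correction attains the minimax rate in the Matérn case. The guarantees hold almost surely or on average over the source distribution. In view of Section 5.1, they cannot hold for all shifts at a fixed source distribution.

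We leave the following questions open:

- For $d\ge3$ and a general prior, is condition (i) of Theorem 1 necessary also for nonlinear identification? Such methods might exploit the non-negativity of the weights.
- What is the joint minimax rate in the sizes of the source and target samples? Corollary 1 gives only consistency.
- How does the error grow with the mutual information between source and shift?

## Appendix A. Two Lemmas on Reproducing Kernel Hilbert Spaces

For a vector $y$ of a Hilbert space, let $y^*=(y^{\otimes n}/\sqrt{n!})_{n\ge0}$. Then $\langle y^*,z^*\rangle=e^{\langle y,z\rangle}$, and $y\mapsto y^*$ is continuous. Consequently,

$$
f\in\mathcal K_\Phi\quad\Longrightarrow\quad e^f\in\mathcal K_{\Phi^*}. \tag{A1}
$$

For logarithms, there is a local counterpart.

**Lemma A1.** *Let $\Phi$ be a kernel map, $y$ a vector, $r>0$ and $C=\{\|\Phi-y\|<r\}$. There is a bounded kernel map $\Psi$ with the following property: whenever $2r\|z\|<|\langle y,z\rangle|$, the function $\langle\Phi,z\rangle$ has no zero on $C$, and $\mathbf 1_C\log|\langle\Phi,z\rangle|\in\mathcal K_\Psi$.*

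**Proof.** Put $\Phi_0=(\Phi-y)/(2r)$ and $\Psi=\mathbf 1_C\,(\Phi_0^{\otimes n})_{n\ge0}$, so that $\|\Psi\|^2\le4/3$. The vector $z_0=2rz/\langle y,z\rangle$ has norm less than $1$. On $C$, we have $\langle\Phi,z\rangle=\langle y,z\rangle(1+\langle\Phi_0,z_0\rangle)\ne0$ and

$$
\log|\langle\Phi,z\rangle|=\log|\langle y,z\rangle|+\sum_{n\ge1}\Big\langle\Phi_0^{\otimes n},\frac{(-1)^{n+1}}{n}z_0^{\otimes n}\Big\rangle.
$$

The coefficient vectors are square summable. $\square$

**Lemma A2.** *Let $J$ be a set of at least two classes, $i\in J$ and $\eta_J=\sum_{j\in J}\eta_j$. Let $\lambda[C]>0$ and let $\Psi$ be a bounded kernel map. Suppose that the set of $\theta$ with*

$$
\mathbf 1_C\log(1+\eta_i/\eta_J)\in\mathcal K_\Psi \tag{A2}
$$

*is not contained in a $\Pi$-null set. Then $\mathcal W$ is not identifiable. If $C=\mathcal X$ and $J=\{1,\dots,d\}$, the set of factorizable joint shifts is not identifiable.*

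**Proof.** We may assume that $\Psi=(\Psi_k)$ takes values in $\ell^2$. Let $\zeta=(\zeta_k)$ be independent standard normal variables. The series $G_\zeta=\sum_k\zeta_k\Psi_k$ converges almost surely in $L^2(\lambda)$. Its pointwise variances are bounded, so $g_\zeta=\exp(G_\zeta)$ is almost surely in $L^2(\lambda)$.

Define $w^\zeta$ by $w^\zeta_j=g_\zeta$ for $j\in J$ and $w^\zeta_j=1$ otherwise. Obtain $\widetilde w^\zeta$ from $w^\zeta$ by multiplying the $i$-th component by $1+\mathbf 1_C$. Both shifts are factorizable if $C=\mathcal X$ and $J=\{1,\dots,d\}$.

Suppose that a map $\mathcal D$ identifies these shifts. By Fubini's theorem, for almost all $\theta$ it is correct at $w^\zeta$ and at $\widetilde w^\zeta$ for almost all $\zeta$. Fix such a $\theta$ which also satisfies (A2), and write the function in (A2) as $\langle\Psi,z\rangle$ with $z\in\ell^2$. By the Cameron–Martin theorem, the laws of $\zeta$ and $\zeta+z$ have the same null sets. Hence there is a $\zeta$ for which $\mathcal D$ is correct both at $w^{\zeta+z}$ and at $\widetilde w^\zeta$. But

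$$
g_{\zeta+z}\,\eta_J=g_\zeta\,(\eta_J+\mathbf 1_C\eta_i),
$$

so these two shifts have the same feature density $h$. Their target distributions differ: on $C$, the odds of class $i$ against any other class in $J$ differ by the factor $2$. This is a contradiction. $\square$

## Appendix B. Proofs

### B.1. Proof of Theorem 2

Suppose that (iv) fails for $C$ and $\mathcal K_\Phi$. Whenever $\mathbf 1_C\eta_1\in\mathcal K_\Phi$, the functions $u_1=\mathbf 1_C\eta_1-\mathbf 1_C$ and $u_2=\mathbf 1_C\eta_1$ lie in the RKHS of the kernel map $(\Phi,\mathbf 1_C)$. They are nonzero and satisfy $u_1\eta_1+u_2\eta_2=0$. Thus (i) fails. In view of Theorem 1, it remains to show that if (i) fails, then (iii) and (iv) fail.

Let (i) fail for $\mathcal K_\Phi$, and consider a $\theta$ which admits a nonzero relation $u_1\eta_1+u_2\eta_2=0$. Where $(u_1,u_2)\ne0$, the two functions are nonzero with opposite signs, and

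$$
1+\eta_1=\frac{2u_2-u_1}{u_2-u_1}=\frac{\langle\Phi,z\rangle}{\langle\Phi,z'\rangle} \tag{A3}
$$

for suitable vectors $z,z'$. Numerator and denominator are both nonzero on a set of positive measure. Hence the support of the law of $\Phi$ contains a point $y_0$ with $\langle y_0,z\rangle\ne0$ and $\langle y_0,z'\rangle\ne0$.

Choose a rational $r>0$ with $3r\|z\|<|\langle y_0,z\rangle|$ and $3r\|z'\|<|\langle y_0,z'\rangle|$. Then choose $y$ with $\|y-y_0\|<r$ from a fixed countable dense set. The set $C=\{\|\Phi-y\|<r\}$ has positive measure, and Lemma A1 applies to both $z$ and $z'$. In particular, (A3) holds on $C$, and $\mathbf 1_C\log(1+\eta_1)\in\mathcal K_\Psi$.

Here $C$ and $\Psi$ depend on $\theta$ only through $(y,r)$, which takes countably many values. One of these values therefore serves a set of $\theta$ which is not contained in a null set. Lemma A2 with $J=\{1,2\}$ shows that (iii) fails. By (A1), the space $\mathcal K_{\Psi^*}$ contains the constants and, for these $\theta$, the function $1+\mathbf 1_C\eta_1$. Hence (iv) fails, too. $\square$

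### B.2. Proof of the Negative Statements of Theorem 3

Let $J$ consist of $d$ and all $j<d$ with $\sum_ka_{jk}<\infty$. If (11) fails, $J$ contains some $i<d$. By Lemma A2, both negative statements follow once (A2) is established with $C=\mathcal X$.

Put $\overline a_k=\sum_{j\in J\setminus\{d\}}a_{jk}$ and $\Phi=(\sqrt{\overline a_k}\,e_k)_k$, omitting indices with $\overline a_k=0$. For $j\in J\setminus\{d\}$,

$$
\sum_k\beta_{jk}^2/\overline a_k\le\sum_ka_{jk}Z_{jk}^2<\infty\qquad\text{almost surely},
$$

so that $F_j\in\mathcal K_\Phi$. Let $F_d=0$. By (A1), there are vectors $z,z'$ with

$$
\langle\Phi^*,z\rangle=e^{F_i}+\sum_{j\in J}e^{F_j}\ge1,\qquad\langle\Phi^*,z'\rangle=\sum_{j\in J}e^{F_j}\ge1.
$$

The quotient of these two functions is $1+\eta_i/\eta_J$. For some constant $R$, we have $\|z\|,\|z'\|\le R$ with positive probability.

The range of $\Phi$ lies in the compact set $\{y\in\ell^2:|y_k|\le\kappa\sqrt{\overline a_k}\text{ for all }k\}$. Hence the range of $\Phi^*$ can be covered by finitely many open balls of radius $r=1/(4R)$. Discard those whose preimage is a null set. The centre $y$ of each remaining ball satisfies

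$$
\langle y,z\rangle\ge1-rR=\tfrac34>2r\|z\|,
$$

and the same holds for $z'$. Thus Lemma A1 applies on each preimage. Make the preimages disjoint, multiply each kernel map from Lemma A1 by the indicator function of its piece, and take the direct sum. This gives a bounded kernel map $\Psi$, not depending on $\theta$, for which (A2) holds with $C=\mathcal X$ with positive probability. $\square$

### B.3. Proof of Theorem 4

The letter $C$ denotes constants which may change from line to line.

**Part (i).** Scale $w$ so that $\int\overline w\,d\lambda=1$, and let $\sigma=\sum_{k\le n}a_{ik}$. We have $E[S_{in}]\ge3\sigma/4$ and $\operatorname{var}[S_{in}]\le\|a\|^2$. By Chebyshev's inequality, the complement of $\mathcal E=\{S_{in}\ge\sigma/2\}$ has probability at most $\min(1,16\|a\|^2/\sigma^2)\le4\|a\|/\sigma$. On this complement, the error is at most $1$.

Each $F_j(x)$ is sub-Gaussian with variance proxy at most $\kappa^2\|a\|^2$. Moreover, $\min_j\eta_j\ge d^{-1}\exp(-2\max_j|F_j|)$. Jensen's inequality therefore gives

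$$
E[c^{-2}]\le\int E\big[(\min\nolimits_j\eta_j)^{-2}\big]\,\overline w\,d\lambda\le C.
$$

Let $\xi=\eta_i+\psi_{in}$. By Proposition 1, the Cauchy–Schwarz inequality and $E\|\beta_i\|^4\le3\|a\|^4$,

$$
E\big[\mathbf 1_{\mathcal E}\,|E_Q[\xi(X)]-Q[A_i]|\big]\le C/\sigma.
$$

Put $\chi=S_{in}\psi_{in}$, so that $E[\chi(x)^2]\le\kappa^2n$. Given $\theta\in\mathcal E$, the standard deviation of the sample mean of $\xi$ is at most

$$
\frac1{\sqrt n}+\frac{2}{\sigma\sqrt n}\Big(\frac1c\int\chi^2\,\overline w\,d\lambda\Big)^{1/2}.
$$

By the Cauchy–Schwarz inequality, the expectation of this expression is at most $n^{-1/2}+C/\sigma$. Since $\sigma\le\sqrt n\,\|a\|$, part (i) follows.

**Part (ii).** Let $\gamma=1/2+\alpha/D\in(1/2,1]$ and $\sigma_n=\sum_{k\le n}k^{-\gamma}$. The claimed rate is of order $1/\sigma_n$, so part (i) gives the upper bound. We prove the lower bound with factorizable shifts. Let $\delta=t/\sigma_n$, where $t\in(0,1]$ will be chosen small, and put

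$$
f=\log(1+\delta\eta_1).
$$

The constants below do not depend on $n$ or $t$.

*Step 1: the coefficients of $f$.* We claim that

$$
E\sum_{k>K}\langle f,e_k\rangle^2\le C\,\delta^2K^{1-2\gamma}\qquad\text{for all }K\ge1. \tag{A4}
$$

Write $f=\delta\Lambda(F)$ with $F=(F_1,\dots,F_{d-1})$. The derivatives of $\Lambda$ of any fixed order are bounded uniformly in $\delta\le1$. Let $F^K$ be the series for $F$ truncated after $K$ terms. Then

$$
E\|\Lambda(F)-\Lambda(F^K)\|^2\le CK^{-2\alpha/D}.
$$

Fix an integer $m>\alpha$. For $k\ge2$, the frequency of $e_k$ has length of order $k^{1/D}$. Hence, at every point, a partial derivative of order $j\in\{1,\dots,m\}$ of a component of $F^K$ is sub-Gaussian with variance proxy at most

$$
C\sum_{k\le K}k^{2(j-\alpha)/D-1}\le CK^{2j(1-\alpha/m)/D}.
$$

Here we used that $j(1-\alpha/m)$ is positive and not less than $j-\alpha$. By the chain rule and Hölder's inequality, every partial derivative of order $m$ of $\Lambda(F^K)$ has second moment at most $CK^{2(m-\alpha)/D}$. Parseval's identity now gives

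$$
E\sum_{k>K}\langle\Lambda(F^K),e_k\rangle^2\le CK^{-2m/D}K^{2(m-\alpha)/D}=CK^{-2\alpha/D}.
$$

As $1-2\gamma=-2\alpha/D$, this proves (A4).

*Step 2: a random feature factor.* Let $\zeta_k$ be independent standard normal variables, independent of $\theta$, and

$$
G=\sum_{k\le n}\sqrt{\tau_k}\,\zeta_ke_k,\qquad\tau_k=\frac{v\,k^{-\gamma}}{\sigma_n}.
$$

Then $\operatorname{var}[G(x)]\le2v$, so $E\|e^G-1\|^2\to0$ as $v\to0$, uniformly in $n$. Fix $v\in(0,1/2]$ such that, with probability at least $0.99$, $G$ belongs to

$$
\mathcal G=\Big\{u:\ \|e^u\|\le L\int e^u\,d\lambda,\quad\int e^u\,d\lambda\ge\tfrac12\Big\}.
$$

Let $f_n$ be the projection of $f$ onto the span of $e_1,\dots,e_n$. Put $r=f-f_n$ and $N^2=\sum_{k\le n}\langle f,e_k\rangle^2/\tau_k$. Using $|f|\le\delta$ for $k=1$ and (A4) on dyadic blocks, we obtain

$$
E[N^2]\le C\delta^2\sigma_n\Big(1+\sum_{j\ge0:\,2^j<n}2^{j(1-\gamma)}\Big)\le C\delta^2\sigma_n^2=Ct^2.
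$$

Since $G$ and $r$ are independent, (A4) also gives $E\int e^Gr^2\,d\lambda\le C\delta^2n^{1-2\gamma}$.

Given $\theta$, the Gaussian laws of $G$ and $G+f_n$ have total variation distance at most $N$. Moreover, $|f_n|\le N\sqrt{2v}\le N$ by the Cauchy–Schwarz inequality. Hence, for suitable constants $C_1,t_0>0$ and all small $t$, the following statements hold simultaneously with probability at least $0.94$:

- (a) $N\le0.01$, and consequently $|r|\le2$.
- (b) $G\in\mathcal G$ and $G+f_n\in\mathcal G$.
- (c) $\int e^Gr^2\,d\lambda\le C_1\delta^2n^{1-2\gamma}$.
- (d) $\lambda[\eta_1(1-\eta_1)<t_0]\le1/(4L^2)$.

*Step 3: two similar target distributions.* Assume (a)–(d). Compare the factorizable shifts

$$
w^0=e^{G+f_n}(1,1,\dots,1),\qquad w^1=e^G(1+\delta,1,\dots,1),
$$

both of which lie in $\mathcal W_L$. Their feature densities $h^0$ and $h^1$ are proportional to $e^{G+f-r}$ and $e^{G+f}$. The Hellinger distance $d_H=\|\sqrt{h^0}-\sqrt{h^1}\|$ therefore satisfies

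$$
d_H^2\le\frac{4\int e^{G+f}(1-e^{-r/2})^2\,d\lambda}{\int e^{G+f}\,d\lambda}\le C\delta^2n^{1-2\gamma}\le\frac{Ct^2}{n},
$$

where the last step uses $\sigma_n\ge n^{1-\gamma}$. The laws of the two samples have total variation distance at most $\sqrt n\,d_H$. We fix $t$ so small that this is at most $0.1$.

On the other hand, (6) and (d) imply

$$
Q_{\theta,w^1}[A_1]-Q_{\theta,w^0}[A_1]=\frac{\delta\int e^G\eta_1(1-\eta_1)\,d\lambda}{\int e^G(1+\delta\eta_1)\,d\lambda}+\int(h^1-h^0)\,\eta_1\,d\lambda\ \ge\ \frac{\delta t_0}4-C\delta n^{1/2-\gamma}.
$$

As $\gamma>1/2$, the right-hand side is at least $\Delta=\delta t_0/8$ for all $n\ge n_0$.

*Step 4: conclusion.* Let $\widehat q$ be an estimator whose maximal risk over the factorizable shifts in $\mathcal W_L$ is $\mathcal R$. For $j\in\{0,1\}$ and $u\in\mathcal G$, let $p_j(\theta,u)$ be the probability, given $\theta$, that its error is at least $\Delta/2$ under the shift $e^u(1+j\delta,1,\dots,1)$. Put $p_j(\theta,u)=0$ for $u\notin\mathcal G$.

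Since $G$ is independent of $\theta$, Markov's inequality gives $E[p_j(\theta,G)]\le2\mathcal R/\Delta$. The total variation bound of Step 2 then yields

$$
E\big[\mathbf 1_{\{N\le0.01\}}\,p_0(\theta,G+f_n)\big]\le2\mathcal R/\Delta+0.01.
$$

By Step 3, $p_0(\theta,G+f_n)+p_1(\theta,G)\ge0.9$ whenever (a)–(d) hold. Therefore $4\mathcal R/\Delta+0.01\ge0.9\cdot0.94$, and

$$
\mathcal R\ge\frac\Delta5=\frac{t\,t_0}{40\,\sigma_n}.
$$

This proves the lower bound for $n\ge n_0$. It extends to smaller $n$, with another constant, because the minimax risk is nonincreasing in $n$. $\square$
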